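# LONGER WALKS CAN HALVE THE WORST-CASE DEPTH OF RICCIMP, AND NO MORE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many graph networks take several linear propagation steps between nonlinear updates. We ask how many layers those steps can replace. For the curvature-aware RicciMP layer, the known bounds allow anything between one and $K$ rounds of color refinement per layer, where $K$ is the propagation order. We determine the worst-case rate in exact arithmetic. Suppose that node labels determine the multiset of incident edge labels, which for unlabeled edges means the degree. Matching $T$ rounds then takes exactly $\lceil T/2\rceil$ layers if conductances are adaptive and $K\ge3$. It takes exactly $T$ layers if they are static or $K\le2$. The second round comes from dividing by the weighted degree inside the walk. It is attained at width two, on all finite graphs at once, by almost every parameter choice in an explicit set. The lower bound extends beyond RicciMP. On node-labeled graphs with $16T-8$ vertices, unlimited linear propagation, global attention, and arbitrary invariant encodings of the unlabeled graph together fail to save one layer over $T$ rounds of ordinary refinement.

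## 1 INTRODUCTION

A message-passing layer can reproduce one round of color refinement, or 1-WL (Xu et al., 2019; Morris et al., 2019). A polynomial graph filter reaches several hops with one nonlinear update. Reaching a vertex does not ensure that its information arrives in usable form, so the number of rounds that such a layer reproduces is a separate question from its range.

Anonymous (2026) raises this question for RicciMP, whose edge weights depend on a curvature profile and may be updated from node states. Their Theorem 7 bounds $L$ layers of order $K$ by $LK$ rounds of edge-labeled refinement. Its converse switches off both the longer walks and the weight updates, and attains $L$ rounds on a fixed finite collection. Their experiments compare $L$ layers of order three with $3L$ layers of order one, and find no clear benefit from the weight updates on long-range benchmarks. They caution that $K$ hops may fall short of $K$ rounds, but leave the factor-$K$ gap unresolved.

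We close this gap. The answer depends on both of the components that their converse switches off.

**Main contributions.**

- **Two rounds from one layer.** With adaptive conductances and $K\ge3$, $L$ layers reproduce $2L$ rounds when node labels determine the incident edge labels. Without that assumption they reproduce $2L-1$ rounds under sum or default aggregation. In exact arithmetic, width two and one generic parameter vector suffice for all finite graphs. The earlier construction used a width exceeding the total number of vertices.
- **A matching lower bound for every structural encoding.** We construct two node labelings of one graph that $T$ rounds distinguish and $T-1$ linear-propagation layers do not. These layers may use walks of any length and any invariant pair encoding of the unlabeled graph. An adaptive RicciMP layer counts as two such layers, so the factor two is optimal.
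- **An unbounded gap on particular inputs.** For some node-labeled pairs on $n$ vertices, one adaptive layer of order $n/4$ suffices, whereas static conductances need $n/16$ layers at every order.

### 1.1 RELATED WORK

**Propagation and nonlinear depth.** Wang & Zhang (2022) bound linear spectral networks by color refinement. Chen et al. (2021) separate message passing from multi-hop features followed by a perceptron. Černý (2026) characterizes colored walk counts through homomorphisms, and Mathys et al. (2026) design models that decouple propagation from processing depth. We know of no earlier result in which a polynomial filter provably reproduces more than one round per nonlinear update.

**Iteration lower bounds.** Lichter et al. (2019) prove a linear iteration bound for walk refinement on vertex pairs. Gai et al. (2025) give graphs with $O(T)$ vertices on which spectral-invariant networks need $T$ iterations. Each bound concerns one refinement procedure. Ours holds for all structural pair encodings at once, on inputs that ordinary 1-WL solves in the same number of rounds. It requires node labels and does not cover refinement of pairs. Our graphs use the parity gadgets of Cai et al. (1992). Forcing refinement to evaluate such gadgets in sequence follows Grohe (1999) and Fürer (2001); see also Curticapean et al. (2026).

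**Generic parameters.** Amir et al. (2023) and Bravo et al. (2024) use analyticity to obtain one round per layer at constant width. We borrow their method. The new ingredient is a partial-fraction argument that extracts a second round from a normalized walk.

## 2 WARM-UP: SUMS, PRODUCTS, AND WALKS

Suppose that a vertex receives two signs $\sigma_1,\sigma_2\in\{\pm1\}$ and that its neighbor needs their product. Sums of the incoming signals do not contain that product. If the signs enter the edge weights, however, the reciprocal of the weighted degree does:

$$\frac1{4+\sigma_1+\sigma_2}=\frac{7-2\sigma_1-2\sigma_2+\sigma_1\sigma_2}{24}.$$

A further walk step passes the product on. The degrees are computed once per layer, so later steps cannot repeat this operation on the signals that have just arrived. The following graphs make the limitation precise.

**Parity chains.** Fix $T\ge1$ and $w\in\{1,2\}$. A *wire* is a pair $(t,r)$ with $0\le t<T$ and $1\le r\le w$. Each wire $(t,r)$ is the output of one *block* at level $t$. One further block, at level $T$, has no output. The inputs of a block at level $t\ge1$ are all wires $(t-1,r')$. Blocks at level zero have no inputs.

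A vertex of the graph $X_{w,T}$ is a block together with an assignment of bits to its input and output wires. Blocks at consecutive levels share exactly one wire, and we join two of their vertices when they agree on it. Then $X_{1,T}$ has $4T$ vertices. The graph $X_{2,T}$ has $16T-8$ vertices and maximum degree at most 16.

For $\xi\in\{0,1\}$, the labeled graph $G^\xi_{w,T}$ gives each vertex its block and a *parity*. The parity is the sum of the vertex's bits modulo two, with $\xi$ added at level $T$.

When $w=1$, each block passes on a single incoming bit, changed according to the node label. Weights that read node labels can do this along an entire walk. In the terminology of Section 3, we obtain the following separation.

**Proposition 1** (Adaptive weights on a single chain)**.** *Let $T\ge2$. One adaptive RicciMP layer with $K\ge T$ and width at least two distinguishes $G^0_{1,T}$ from $G^1_{1,T}$ for almost every parameter in $\Theta$. With static or unit conductances, at least $T/4$ layers are necessary for every $K$, width, and cycle order.*

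Appendix C gives the proof. When $w=2$, every block above level zero must combine two incoming bits, and this shortcut disappears.

## 3 RICCIMP AND LINEAR-PROPAGATION LAYERS

**Labels and refinement.** Graphs are finite, simple, and undirected. Node labels $x_i$ and symmetric edge labels $\lambda_{ij}$ come from fixed countable sets, each encoded injectively by real vectors. We write $\phi_{ij}$ for the encoding of $\lambda_{ij}$. The main example is the curvature profile

$$\mathfrak F_R(ij)=(4-d_i-d_j,\ C_3(ij),\dots,C_R(ij)),$$

where $d_i$ is the degree and $C_r(ij)$ counts the $r$-cycles through $ij$. Refinement starts from $z^0_i=x_i$ and sets

$$z_i^{t+1}=\big(z_i^t,\ \{\!\{(\lambda_{ij},z_j^t):j\in N(i)\}\!\}\big).$$

We compare graphs on their disjoint union. A coloring or network *distinguishes* two graphs if their multisets of colors or final node states differ.

A coloring is *incidence-aware* if vertices of equal color have equal multisets of incident edge labels. Every coloring that refines $z^1$ has this property.

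**The layer.** We recall RicciMP from Anonymous (2026), without dropout. The initial state $h_i^0\in\mathbb R^d$ is an affine–GELU–affine function of $x_i$, and $\log c^0_{ij}=A_0\phi_{ij}+b_0$. Layer $\ell$ has its own parameters and computes

$$\begin{aligned}
s_{ij}&=W_h(h_i^\ell+h_j^\ell)+W_\Delta|h_i^\ell-h_j^\ell|+W_\phi\phi_{ij}+b_s,\\
\log c_{ij}^{\ell+1}&=\operatorname{clip}(\log c_{ij}^\ell+\epsilon_\ell\odot\tanh s_{ij},-4,4),\\
a_i&=\textstyle\sum_{j\in N(i)}n_{ij}\,c_{ij}^{\ell+1}\odot\tanh(W_1h_i^\ell+W_2h_j^\ell+b_g)\odot W_vh_j^\ell,\\
\bar a&=\textstyle\sum_{q=0}^{K-1}\gamma_qP^q_{c^{\ell+1}}a,\\
h_i^{\ell+1}&=h_i^\ell+\operatorname{sigmoid}(W_\tau[h_i^\ell;\hat s_i]+b_\tau)\odot\operatorname{MLP}(\operatorname{LN}[h_i^\ell;\bar a_i]).
\end{aligned}$$

Here

$$(P_cf)_i=\frac{\sum_{j\in N(i)}c_{ij}f_j}{\sum_{j\in N(i)}c_{ij}},$$

with zero rows at isolated vertices. Each conductance channel acts on a fixed group of coordinates. The vector $\hat s_i$ lists the mean, minimum, and maximum incident scores. LN is LayerNorm, and the MLP is affine–GELU–affine.

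There are four aggregation rules. The default takes $n_{ij}$ to be a learned positive function of the cycle counts in $\lambda_{ij}$. The sum, mean, and symmetric rules take $1$, $1/d_i$, and $1/\sqrt{d_id_j}$.

The displayed layer is *adaptive*. The *static* variant keeps $c^0$, possibly clipped, in every layer. The *unit* variant keeps $c\equiv1$.

Let $\Theta$ be the set of adaptive parameters with

$$A_0=0,\qquad b_0=0,\qquad \textstyle\sum_\ell\|\epsilon_\ell\|_\infty<4.$$

It is an open subset of the space of the remaining parameters, and "almost every" refers to Lebesgue measure there. On $\Theta$, the clip and the implementation's numerical degree floor are never active.

**A broader class of layers.** A *structural encoding* $\psi$ assigns a value to each ordered vertex pair, including diagonal pairs. It is invariant under graph isomorphisms and does not read node labels. Cycle counts of all lengths, Ollivier curvature, distances, and spectral projectors are examples. We always let $\psi$ record equality and adjacency.

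A real matrix is *available* if its $(u,v)$ entry is a function of $\psi(u,v)$ and the current and earlier states of $u$ and $v$. A *linear-propagation layer* assigns to $u$ an arbitrary function of the whole family

$$\big((M_1\cdots M_q\mathbf 1)_u:\ q\ge1,\ M_1,\dots,M_q\text{ available}\big).$$

Initial states are functions of $x_u$ and $\psi(u,u)$. All functions are shared between graphs, with no restriction on continuity or dimension.

Indicator matrices recover the state of $u$ and the multiset of pairs $(\psi(u,v),h_v)$. The class therefore contains message passing, global softmax attention with structural biases, and polynomial or spectral filters of any structural matrix.

## 4 WHAT A GIVEN DEPTH CAN DISTINGUISH

**Normalization supplies a second round.** The reciprocal in Section 2 produced one product. With generic weights, it preserves everything that a round of refinement computes.

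**Theorem 2** (Two rounds per layer)**.** *Fix $L\ge1$, $K\ge3$, a width $d\ge2$, and an aggregation rule. For almost every parameter in $\Theta$, the following statements hold on all finite labeled graphs simultaneously.*

1. *If the node labels are incidence-aware, then $h_i^L=h_{i'}^L$ implies $z_i^{2L}=z_{i'}^{2L}$.*
2. *Under sum or default aggregation, with arbitrary node labels, $h_i^L=h_{i'}^L$ implies $z_i^{2L-1}=z_{i'}^{2L-1}$.*

Appendix A gives the proof. Applied to disjoint unions, the theorem also compares vertices of different graphs.

**Linear propagation cannot guarantee a second round.** The next bound is not a consequence of locality, since every vertex may read every other vertex in the first layer.

**Theorem 3** (No structural encoding saves a layer)**.** *For every $T\ge1$, ordinary 1-WL distinguishes $G^0_{2,T}$ from $G^1_{2,T}$ in $T$ rounds. For every structural encoding, no network with fewer than $T$ linear-propagation layers distinguishes them.*

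**The exact depth.** Fix a RicciMP variant, an order $K$, and edge labels $\mathfrak F_R$ with $R\ge2$. Let $L^*(T)$ be the least depth with the following property. On every finite collection with incidence-aware node labels, some network of that depth distinguishes all pairs that $T$ rounds distinguish. Width and aggregation may be chosen freely.

**Theorem 4** (Worst-case depth)**.** *For every $T\ge1$ and $R\ge2$, the value of $L^*(T)$ is*

| Conductance | $K\le2$ | $K\ge3$ |
|---|---|---|
| Static | $T$ | $T$ |
| Adaptive | $T$ | $\lceil T/2\rceil$ |

*For arbitrary node labels, the entries $T$ are unchanged and the last entry lies between $\lceil T/2\rceil$ and $\lceil(T+1)/2\rceil$.*

Appendix B proves Theorems 3 and 4. The witnesses have $n=16T-8$ vertices, so attaining stable refinement can require $n/32$ layers, whatever the propagation order and cycle order.

**Scope of the theory.** Theorem 2 concerns exact real arithmetic. It gives no separation margin and no guarantee for training. Theorem 3 does not cover random identifiers, arbitrarily signed eigenvectors, or preprocessing that reads node labels. For even $T$ without incidence-aware labels, the last entry of the table remains undetermined by one layer.

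## 5 DISCUSSION

On incidence-aware inputs, $L$ generic adaptive layers of order three make every distinction that $2L$ one-hop layers can make. No propagation order makes them as strong as $2L+1$ one-hop layers on all inputs. A comparison of $L$ order-three layers with $3L$ one-hop layers therefore equalizes range, while a comparison with $2L$ equalizes guaranteed refinement.

The results also identify a role for the conductance update. In the worst case, neither it nor a longer walk saves a layer without the other. Together they halve the depth, and on the single chain they reduce linear depth to one.

## A PROOF THAT ONE LAYER ATTAINS TWO ROUNDS

We first separate vertices using unrestricted weights and messages. We then show that the layer's few parameters achieve the same separations.

Fix a finite labeled graph, a coloring $z$, and the aggregation factors $n_{ij}$. The *type* of an edge is $(\{z_i,z_j\},\lambda_{ij})$. For a positive function $c$ of edge types and a real function $m$ of ordered color pairs, put

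$$a(c,m)_i=\sum_{j\in N(i)}n_{ij}c_{ij}m(z_i,z_j).$$

Two vertices are *$q$-separable* if $P_c^qa(c,m)$ differs at them for some $c$ and $m$.

**Lemma 5** (Two rounds from a normalized walk)**.** *Let $z$ be incidence-aware. If $z_i=z_{i'}$ and two refinement rounds started from $z$ separate $i$ from $i'$, then these vertices are $1$-separable or $2$-separable.*

*Proof.* **Reducing to color indicators.** Choose positive numbers $u(\lambda)$, one for each edge label, that are linearly independent over $\mathbb Q$. We use weights

$$c_{ij}=u(\lambda_{ij})\,\mu_{z_iz_j},$$

with one positive variable $\mu_{\alpha\beta}=\mu_{\beta\alpha}$ for each unordered color pair.

Colors determine degrees, so every aggregation rule factors as $n_{ij}=n'(\lambda_{ij})\,n''(z_i,z_j)$. For a non-isolated vertex $k$ of color $\beta$, the positive sum

$$S_\beta=\sum_{j\in N(k)}n'(\lambda_{kj})u(\lambda_{kj})$$

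depends only on $\beta$. The message

$$m(\alpha,\alpha')=\frac{\mathbf 1[\alpha=\beta]}{S_\beta\,\mu_{\alpha\alpha'}\,n''(\alpha,\alpha')}$$

on adjacent color pairs therefore gives $a(c,m)=\mathbf 1_\beta$, the indicator of that color. It suffices to separate $i,i'$ by some $P_c\mathbf 1_\beta$ or $P_c^2\mathbf 1_\beta$.

**Encoding the two rounds.** Define

$$Y_k(\beta)=\sum_{j\in N(k):\,z_j=\beta}u(\lambda_{kj}),\qquad
\omega_k(\alpha,Y)=\sum_{j\in N(k):\,(z_j,Y_j)=(\alpha,Y)}u(\lambda_{kj}).$$

By rational independence, $(z_k,Y_k)$ encodes the color after one round, and $(z_k,Y_k,\omega_k)$ encodes the color after two. The total $\sum_\beta Y_k(\beta)$ depends only on $z_k$.

Write $o=z_i=z_{i'}$. Neither vertex is isolated, since otherwise both would be and refinement could not separate them. If $Y_i\ne Y_{i'}$, take $\mu\equiv1$. The two totals agree, so some $P_c\mathbf 1_\beta$ separates the vertices.

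Suppose instead that $Y_i=Y_{i'}$. Then $\delta=\omega_i-\omega_{i'}$ is nonzero. A vertex with data $(\alpha,Y)$ has weighted degree

$$D_{\alpha,Y}(\mu)=\sum_\beta Y(\beta)\mu_{\alpha\beta}.$$

Expanding two walk steps gives

$$D_{o,Y_i}\cdot\big[(P_c^2\mathbf 1_o)_i-(P_c^2\mathbf 1_o)_{i'}\big]
=\sum_{(\alpha,Y)}\delta(\alpha,Y)\,\frac{Y(o)\,\mu_{o\alpha}^2}{D_{\alpha,Y}}. \tag{1}$$

The sum ranges over the data of neighbors of $i$ or $i'$, so $Y(o)>0$ in every term.

**The poles cannot cancel.** The linear forms $D_{\alpha,Y}$ on the right of (1) are pairwise nonproportional. For a common $\alpha$, proportional vectors $Y$ have equal totals and hence coincide. Now let $\alpha\ne\alpha'$. The form $D_{\alpha,Y}$ contains $\mu_{\alpha o}$, while every variable of $D_{\alpha',Y'}$ has $\alpha'$ as an index. Proportionality would force $\alpha'=o$ and, symmetrically, $\alpha=o$, a contradiction.

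Assume that (1) vanishes for all positive $\mu$, and multiply its right side by the product of these forms. The resulting polynomial is zero. Each $D_{\alpha,Y}$ is irreducible and divides every term other than its own. It therefore divides $\delta(\alpha,Y)\mu_{o\alpha}^2$.

Thus $\delta(\alpha,Y)=0$ unless $D_{\alpha,Y}=Y(o)\mu_{o\alpha}$. At most one such $Y$ exists for each $\alpha$. The right side of (1) reduces to $\sum_\alpha\delta(\alpha,Y)\mu_{o\alpha}$, whose variables are distinct. Hence $\delta=0$, a contradiction. □

For the next lemma we remove the clip and the degree floor, which does not change the network on $\Theta$. We use the fact that a nonzero real-analytic function on Euclidean space has a zero set of measure zero. We also use the linear independence of the functions $b\mapsto\tanh(s+b)$ for distinct real $s$. It follows from their distinct complex poles at $b=-s+\mathrm i\pi/2$.

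Call the network *faithful at layer $\ell$* on the fixed graph if

- the first coordinate of $h_i^\ell$ determines $x_i,h_i^0,\dots,h_i^\ell$, and
- the first two coordinates of $h_i^\ell$ differ at every vertex.

**Lemma 6** (A generic layer)**.** *Let $K\ge2$. Suppose that the network is faithful at layer $\ell$, and put $z=h^\ell$. Fix any parameters defining $n_{ij}$. For almost every choice of the layer's other parameters, the network is faithful at layer $\ell+1$, and $h^{\ell+1}$ separates every $q$-separable pair with $q<K$.*

*Proof.* Fix such a pair, with witnesses $q,c,m$. The difference between its first coordinates of $\bar a$ is analytic in the score, step, message, and filter parameters. We show that it is not identically zero.

**Conductances.** By faithfulness, the carried weight in the first channel is a function $c_e^\ell$ of the edge type $e$. The sum and absolute difference of two real numbers determine their unordered pair. Applying this to the first state coordinates, we can choose score weights that give distinct values $s_e$ to distinct edge types.

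Choose the score bias $b$ so that the numbers $\eta_e=\tanh(s_e+b)$ are linearly independent over $\mathbb Q$. This is possible because each nontrivial rational relation excludes only a null set of biases.

The new weights are $c_e(\epsilon)=c_e^\ell\exp(\epsilon\eta_e)$. Distinct monomials in these weights are exponentials in $\epsilon$ with distinct rates. Hence no nonzero polynomial vanishes along this whole curve.

With $m$ fixed, the pair's difference in $P_c^qa(c,m)$ is a nonzero rational function of $(c_e)$, with a denominator that is positive at positive weights. It is therefore nonzero at some $c(\epsilon)$. Fix that $\epsilon$.

**Messages.** The difference is now a nonzero linear functional of $m$. Let the first value coordinate be $h^\ell_{j,1}-h^\ell_{j,2}$, which never vanishes. Choose $w_1,w_2$ so that $w_1h^\ell_{i,1}+w_2h^\ell_{j,1}$ takes distinct values on distinct ordered color pairs. As $b_g$ varies, the messages

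$$\tanh(w_1h^\ell_{i,1}+w_2h^\ell_{j,1}+b_g)\,(h^\ell_{j,1}-h^\ell_{j,2})$$

span all functions of those pairs. One of them gives a nonzero difference. Finally, set $\gamma_q=1$ and the other filter coefficients to zero.

There are finitely many vertex pairs. For almost every choice of these parameters, $\bar a$ therefore separates all the required pairs. Fix such a choice.

**The update.** Consider two vertices with different triples $(h^\ell,\bar a,\hat s)$. The difference of their first new coordinates is analytic in the step-gate, LayerNorm, and MLP parameters. In each of three cases, some choice makes it nonzero.

- If $h^\ell$ differs, take the zero MLP.
- If $h^\ell$ agrees and $\bar a$ differs, take a constant gate and LayerNorm with unit scale and zero shift. Equal normalized vectors would require the inputs to be related by a map $y\mapsto\rho y+\rho'\mathbf 1$. The two distinct coordinates of the common $h^\ell$ force this map to be the identity. The normalized vectors thus differ, and one GELU unit separates them.
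- If only $\hat s$ differs, take a nonzero constant MLP and let the gate read a differing coordinate.

Generically, the first new coordinate therefore determines the triple, and hence both the new state and the old one. The first two new coordinates differ under the zero MLP, so they also differ generically. □

*Proof of Theorem 2.* Fix a finite labeled graph. A generic encoder is faithful at layer zero: one GELU unit can separate any two labels, and the output biases can separate the first two coordinates.

Suppose that the network is faithful at layer $\ell$, and that $h^\ell$ is incidence-aware and refines $z^t$. By Lemmas 5 and 6, almost every next layer is faithful and refines the coloring obtained from $h^\ell$ in two rounds. It is thus incidence-aware and refines $z^{t+2}$. Induction and Fubini's theorem prove part 1 for the fixed graph.

For part 2, consider vertices with equal $z^0$ and different $z^1$. They have different numbers of incident edges of some type. Under sum or default aggregation, $a(c,1)$ gives them different linear polynomials in $c$, so they are $0$-separable. A generic first layer therefore refines $z^1$. The preceding induction applies to the remaining $L-1$ layers.

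There are countably many finite labeled graphs, so the union of their exceptional sets is null. Restricting to $\Theta$ restores the original network. □

## B PROOFS OF THE LOWER BOUND AND THE EXACT DEPTH

**What a structural encoding can reveal.** Flipping one wire in every vertex that uses it is an automorphism of $X_{w,T}$. Consider two ordered vertex pairs with the same respective blocks and the same pattern of agreement on shared wires. A set of wire flips maps one pair to the other. Consequently,

$$\psi(u,v)\text{ depends only on the two blocks and the shared wires on which }u,v\text{ agree.} \tag{2}$$

**Function spaces.** Let $w=2$, and work on $G^0_{2,T}\sqcup G^1_{2,T}$. For $0\le s<T$, the partition $\pi_s$ groups vertices by block and bits at levels at most $s$, and by block and parity at higher levels. These partitions become finer as $s$ grows. Every class has equally many vertices in the two graphs. Let $U_s$ be the space of real functions constant on the classes of $\pi_s$.

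For a set $A$ of wires of a block, let $\chi_A$ be the product of their signs $(-1)^{\text{bit}}$. These characters form an orthonormal basis on the block under the uniform measure. If $S$ is the block's full wire set, its parity sign is $\chi_S$, multiplied by $(-1)^\xi$ at level $T$.

For $s+1<T$, define $W_s$ by two conditions.

- Outside level $s+1$, its functions are constant on the classes of $\pi_s$.
- On each block at level $s+1$, they agree in the two graphs, and their coefficients at $\chi_{\{\text{output}\}}$ and $\chi_{\{\text{both inputs}\}}$ vanish.

Then $U_s\subseteq W_s\subseteq U_{s+1}$. Multiplication by the parity sign exchanges the two excluded characters, so $U_s\cdot W_s\subseteq W_s$.

**Lemma 7** (Propagation stops at one level)**.** *Let $s+1<T$. Suppose that $M$ acts separately on the two graphs, with entries given by one function of $\psi(u,v)$ and the $\pi_s$-classes of $u$ and $v$. Then $MW_s\subseteq W_s$.*

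*Proof.* Fix a receiving block with wire set $S$ and a sending block with wire set $S'$. By (2), this part of $M$ is a linear combination of kernels

$$g(u)\,\chi_A(u)\chi_A(v)\,g'(v),\qquad A\subseteq S\cap S',\quad g,g'\in U_s.$$

The factors $g,g'$ preserve $W_s$, so we may omit them. Up to scale, the remaining kernel reads the coefficient of $\chi_A$ on the sending block and writes that multiple of $\chi_A$ on the receiving block. Apply it to $f\in W_s$.

*Sender at level at most $s$.* The coefficient is independent of $\xi$. A receiver at level at most $s$ accepts every character. At level $s+1$, the set $A$ is empty or consists of one input. At higher levels it is empty.

*Sender at level $s+1$.* The coefficient is again independent of $\xi$, and it vanishes for the two excluded sets. This settles receivers at lower levels and the sending block itself. The other block at level $s+1$ shares only the inputs, and the set of both inputs is excluded. A higher block shares at most the sender's output, which is also excluded, so it receives a constant.

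*Sender above level $s+1$.* Here $f$ is a combination of $1$ and the parity sign, with coefficients independent of $\xi$. Only $A=\varnothing$ and $A=S'$ contribute. The first writes a constant. No other block contains all of $S'$, so the second writes a multiple of the parity sign on the sending block, with the same multiple in both graphs.

In each case the result belongs to $W_s$. □

*Proof of Theorem 3.* **Refinement succeeds.** At level zero, the parity is the vertex's only bit. Suppose that after $t$ rounds, the color of each level-$t$ vertex determines its bits, by the same rule in both graphs. A vertex at level $t+1$ then reads its two inputs from its neighbors' colors in the next round. Below level $T$, its parity supplies the output bit. At level $T$, its inputs and parity determine $\xi$. The color histograms therefore differ after $T$ rounds.

**Fewer layers fail.** By (2), initial states are constant on the classes of $\pi_0$. Suppose that all states through layer $s$ are constant on the classes of $\pi_s$, with $s+1<T$. Every available matrix satisfies Lemma 7. Since $\mathbf 1\in W_s$, all vectors $M_1\cdots M_q\mathbf 1$ lie in $W_s\subseteq U_{s+1}$. The next states are therefore constant on the classes of $\pi_{s+1}$.

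After $L<T$ layers, the states are constant on the classes of $\pi_L$. These classes have equal sizes in the two graphs, so the state multisets agree. □

**Lemma 8** (Simulating RicciMP)**.** *With structural edge labels, a RicciMP layer is one linear-propagation layer if its conductances are static or unit, or if $K\le2$. In every case, two linear-propagation layers simulate it.*

*Proof.* Include the edge labels and aggregation factors in $\psi$. Scores, conductances, and messages are functions of these data and the endpoints' current and earlier states, so their matrices are available. Each coordinate of $a$ thus has the form $M\mathbf 1$. Counts of incident edges with each score value determine $\hat s$.

A static or unit walk matrix depends only on the unlabeled graph and may also be included in $\psi$. Then $P_c^qM\mathbf 1$ has the permitted form.

For an adaptive conductance matrix $C$,

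$$(P_ca)_i=\frac{(CM\mathbf 1)_i}{(C\mathbf 1)_i},$$

which handles $K\le2$. For larger $K$, a first layer appends the weighted degrees $C\mathbf 1$ to the states. This makes $P_c$ available to a second layer. □

*Proof of Theorem 4.* Wire flips act transitively on each block, so the node labels of $G^0_{2,T}\sqcup G^1_{2,T}$ are incidence-aware for $\mathfrak F_R$. Profile-labeled refinement is at least as strong as ordinary refinement in every round. Theorem 3 and Lemma 8 therefore give all the lower bounds.

The upper bound $T$ is the construction in the proof of Theorem 7 of Anonymous (2026). On any finite collection, it reproduces one round per layer using sum aggregation, $\epsilon_\ell=0$, and $\gamma=(1,0,\dots,0)$. It belongs to each variant in the table. Theorem 2, applied to the disjoint union of the collection, gives the remaining upper bounds. □

## C PROOF FOR THE SINGLE CHAIN

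*Proof of Proposition 1.* **One adaptive layer.** Let $v_\xi$ be the unique level-$T$ vertex of parity zero in $G^\xi_{1,T}$. Give weight one to edges whose endpoints both have parity zero, and weight $\delta>0$ to all other edges. Let $m$ indicate that the sender has level zero.

In the subgraph induced by parity zero, the component of $v_0$ is the all-zero path through levels $0,\dots,T$. The component of $v_1$ is the all-one path through levels $1,\dots,T$. Since $T\ge2$, both contain an edge. As $\delta\to0$, a walk of $T-1$ steps stays in its starting component with probability tending to one.

The aggregate $a(c,m)$ is bounded and supported at level one. Its limit is positive on the first path and zero on the second. Thus $P_c^{T-1}a(c,m)$ has a positive limit at $v_0$ and limit zero at $v_1$. The two vertices are $(T-1)$-separable.

By Lemma 6, a generic encoder and layer give them different states, and these states determine their node labels. Their common label occurs once in each graph, so the state multisets differ.

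**Static or unit weights.** For $2s<T$, partition the vertices by block together with

- their bits, at levels at most $s$;
- their bits with $\xi$ added to each, at levels at least $T-s$;
- their parity, at the levels between.

Each class has equal sizes in the two graphs. Let $U'_s$ be the space of functions constant on these classes. The coordinates of the initial states lie in $U'_0$. By (2), all edges between two given blocks have the same structural label.

Suppose that $2(s+1)<T$. In an adjacent middle block, every vertex has exactly one neighbor of each parity. Hence any one-hop aggregation of states from $U'_s$ lies in $U'_{s+1}$.

Let $W'_s\subseteq U'_{s+1}$ be spanned by $U'_s$, the input sign on level $s+1$, and $(-1)^\xi$ times the output sign on level $T-s-1$. A static or unit walk matrix is constant on the edges from one given block to another. By the preceding neighbor count, it maps $U'_s$ into $W'_s$.

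The first added sign sums to zero over the neighbors of any vertex at level $s+2$, so its image is supported on level $s$ and lies in $U'_s$. Symmetrically, the image of the second is supported on level $T-s$ and lies in $U'_s$. The walk therefore preserves $W'_s$.

If $2(s+2)<T$, a layer starting in $U'_s$ has its first aggregate and score statistics in $U'_{s+1}$. Its filtered aggregate lies in $W'_{s+1}\subseteq U'_{s+2}$. After $L$ layers with $4L<T$, all state coordinates lie in $U'_{2L}$, and the two graphs are not distinguished. □
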